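\documentclass[conference,a4paper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathrm{T}}
\newcommand{\diag}{\operatorname{blkdiag}}
\newcommand{\ci}{^{\mathrm{CI}}}
\newcommand{\sq}[2]{\|#1\|^2_{#2}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\nul}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mPih}{\mathbf{\Pi}_{1/2}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
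\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\title{Sum-of-Squares Approach to Fusion of Two Estimates with Unknown Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
 A noise shared by two estimation errors limits their correlation, even if its covariance is unknown. For two full-state estimates with positive definite mean square error matrices and independent individual noises, Ajgl and Straka bounded the joint error matrix from above and from below. They also showed that a subfamily of their upper bounds improves the joint bounds of Covariance Intersection and yet yields the same fusion. This paper reads all these results off two expansions of squares. The upper and lower bounds turn out to be one inequality, and neither Schur complements nor the matrix inversion lemma are needed. The conclusion that no linear fusion has a better single bound than Covariance Intersection, originally argued from figures, is proved as well.
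\end{abstract}

\section{Introduction}
 A symmetric matrix is determined by its quadratic form, and the Loewner order of matrices is the pointwise order of the forms \cite{Horn}. An inequality between block matrices can therefore be checked in two ways. One block can be eliminated, which leads to a Schur complement, or the difference of the forms can be written as a sum of squares. The first way is mechanical. The second one requires suitable variables, but it shows why the inequality holds.

 Such inequalities underlie the fusion of estimates whose correlation is not available. Covariance Intersection (CI) \cite{Julier} admits every correlation. A necessary condition on the fused bound is given in \cite{Chen}, and optimality of CI for two estimates is derived in \cite{Reinhardt} from a theorem on ellipsoids \cite{Kahan}. Recent extensions cover partial estimates \cite{Trumpf} and errors containing components with known second moments \cite{Cros}.

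 Inverse Covariance Intersection (ICI) \cite{Noack} admits only the correlations caused by unknown common information. Its joint upper bounds are constructed in \cite{Ajgl19}, their comparison with CI and a lower bound appear in \cite{Ajgl18}, and multiple estimates are handled in \cite{Ajgl20}. Ajgl and Straka \cite{Dual} carried these arguments over to the dual assumption of unknown common noise. Their proof evaluates one Schur complement for the upper bound and another for the lower bound. It further uses four rearrangements of a parallel sum of matrices, and it computes the fusion weight by the matrix inversion lemma. No other proof is known to the present author.

 The aim here is a simpler proof of the same results. The tools are classical. One is the polarisation identity; discarding a square is also the idea behind the consistency of CI and ICI \cite{Julier,Noack}. The other is the identity behind the minimum property of the parallel sum \cite{Anderson}. The contribution is the observation that two substitutions into these identities replace all the block computations.

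 Section~\ref{sec:problem} states the results, and Section~\ref{sec:analysis} proves them. Examples follow in Section~\ref{sec:illustration} and a summary in Section~\ref{sec:summary}.

\section{Problem Formulation}
 \label{sec:problem}
 Section~\ref{ssec:noise} fixes the assumption and Section~\ref{ssec:existing} recalls the bounds. The claims are listed in Section~\ref{ssec:claims}.

 \subsection{Unknown Common Noise}
  \label{ssec:noise}
  All matrices are real, and (semi-)definite matrices are understood to be symmetric. For $\mA\ge\nul$, the form $\vx^\T\mA\vx$ is denoted by $\sq{\vx}{\mA}$.

  Two estimates of the same state have positive definite mean square error matrices $\mP_1$, $\mP_2$. If each error is the sum of a common noise and an individual noise, all three being independent and zero-mean, the joint matrix has the form
  \begin{equation}
   \mP=\begin{bmatrix}\mP_1&\mX\\ \mX&\mP_2\end{bmatrix},\qquad \nul\le\mX\le\mP_i,\quad i=1,2. \label{eq:P}
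  \end{equation}
  Any such $\mX$, singular or not, is called admissible. Three abbreviations will be used,
  \begin{gather*}
   \mD=\diag(\mP_1,\mP_2),\qquad \mS=\mP_1+\mP_2,\\
   \mN=(\mP_1^{-1}+\mP_2^{-1})^{-1},
  \end{gather*}
  the last one being the parallel sum.

  A linear fusion is given by a weight $\mW=[\mW_1,\mW_2]$ with $\mW\mH=\mI$, where $\mH=[\mI,\mI]^\T$. Its error matrix is $\mW\mP\mW^\T$. A positive definite joint bound $\mPi$ induces the weight and the fused bound
  \begin{equation}
   (\mH^\T\mPi^{-1}\mH)^{-1}\mH^\T\mPi^{-1},\qquad (\mH^\T\mPi^{-1}\mH)^{-1}. \label{eq:induced}
  \end{equation}

 \subsection{Existing Bounds}
  \label{ssec:existing}
  For $\mu>0$ and $w=\mu/(1+\mu)$, the joint CI bound is
  \begin{align}
   \mPi\ci&=\mD+\diag(\tfrac{1}{\mu}\mP_1,\mu\mP_2)\nonumber\\
   &=\diag(\tfrac{1}{w}\mP_1,\tfrac{1}{1-w}\mP_2). \label{eq:CI}
  \end{align}
  It induces the weight $\mW\ci=\mB_w\mK$ and the fused bound $\mB_w$, where
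  \begin{align}
   \mK&=\begin{bmatrix}w\mP_1^{-1}&(1-w)\mP_2^{-1}\end{bmatrix},\\
   \mB_w&=\big(w\mP_1^{-1}+(1-w)\mP_2^{-1}\big)^{-1}.
  \end{align}
  The limits $\mB_1=\mP_1$ and $\mB_0=\mP_2$ correspond to keeping one estimate only.

  The upper and lower bounds introduced in \cite{Dual} are
  \begin{align}
   \mPi&=\mD+\half\begin{bmatrix}\tfrac{1}{\sqrt{\mu}}\mI\\ \sqrt{\mu}\mI\end{bmatrix}\mB\begin{bmatrix}\tfrac{1}{\sqrt{\mu}}\mI\\ \sqrt{\mu}\mI\end{bmatrix}^\T, \label{eq:Pi}\\
   \mO&=\begin{bmatrix}\mP_1\\ \mP_2\end{bmatrix}\mS^{-1}\begin{bmatrix}\mP_1\\ \mP_2\end{bmatrix}^\T, \label{eq:O}
  \end{align}
  where $\mB$ is any positive definite matrix satisfying
  \begin{equation}
   \sq{\vx}{\mB^{-1}}\le\max_{i=1,2}\sq{\vx}{\mP_i^{-1}}\quad\text{for all }\vx. \label{eq:B}
  \end{equation}
  Every $\mB_\omega$, $0\le\omega\le1$, qualifies, because an average does not exceed a maximum. The bound \eqref{eq:Pi} with $\mB=\mB_{1/2}=2\mN$ is denoted by $\mPih$.

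 \subsection{Claims}
  \label{ssec:claims}
  The results of \cite{Dual} are not stated there as a numbered theorem, so they are collected here. In any dimension and for every $\mu>0$, the following holds.
  \begin{enumerate}
   \item $\mPi\ge\mP$ for every admissible $\mX$ and every positive definite $\mB$ satisfying \eqref{eq:B}.
   \item The bound $\mPih$ improves the joint CI bound,
   \begin{equation}
    \mPi\ci-\mPih=\mG\mS^{-1}\mG^\T,\quad \mG=\begin{bmatrix}\tfrac{1}{\sqrt{\mu}}\mP_1\\ -\sqrt{\mu}\mP_2\end{bmatrix}. \label{eq:gap}
   \end{equation}
   \item $\mP\ge\mO$ for every admissible $\mX$.
   \item The bound $\mPih$ induces the weight $\mW\ci$ and the fused bound $\mB_w$. Any weight satisfies $\mW\mPih\mW^\T\le\mW\mPi\ci\mW^\T$, with equality exactly for $\mW=\mW\ci$.
   \item If $\mW$ is a weight and $\mPi_F\ge\mW\mP\mW^\T$ for all admissible $\mX$, then $\mPi_F\ge\mB_\omega$ for some $0\le\omega\le1$.
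  \end{enumerate}
  Claims 1--4 correspond to \cite[Sec.~III]{Dual}, with the case of equality made explicit, and they are the subject of the simplification. Claim~5 says that no single fused bound beats CI. It is supported in \cite[Sec.~IV]{Dual} by figures and a reference to \cite{Chen}.

\section{Analysis}
 \label{sec:analysis}
 Section~\ref{ssec:upper} derives the two expansions together with Claims 1 and~2. Claims 3 and 4 are their consequences in Sections~\ref{ssec:lower} and~\ref{ssec:fusion}. Claim~5, on which nothing else depends, is left to Section~\ref{ssec:single}.

 \subsection{Upper Bounds}
  \label{ssec:upper}
  For an arbitrary vector $\vz=[\vu^\T,\vv^\T]^\T$, put $\va=\vu/\sqrt{\mu}$ and $\vb=\sqrt{\mu}\,\vv$. The parameter $\mu$ then disappears from the definitions,
  \begin{align}
   \vz^\T(\mP-\mD)\vz&=2\va^\T\mX\vb,\nonumber\\
   \vz^\T(\mPi-\mD)\vz&=\half\sq{\va+\vb}{\mB},\label{eq:forms}\\
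   \vz^\T(\mPi\ci-\mD)\vz&=\sq{\va}{\mP_1}+\sq{\vb}{\mP_2}.\nonumber
  \end{align}

  Claim~1 is thus the first expansion,
  \begin{equation}
   2\va^\T\mX\vb=\half\sq{\va+\vb}{\mX}-\half\sq{\va-\vb}{\mX}\le\half\sq{\va+\vb}{\mB}, \label{eq:first}
  \end{equation}
  where the inequality needs only $\nul\le\mX\le\mB$. To obtain $\mX\le\mB$, for which \cite{Dual} refers to \cite{Chen}, note that for a positive definite $\mA$,
  \begin{equation}
   \mL\mL^\T\le\mA\quad\Longleftrightarrow\quad\mL^\T\mA^{-1}\mL\le\mI, \label{eq:test}
  \end{equation}
  since both sides say that the spectral norm of $\mA^{-1/2}\mL$ is at most one. Write $\mX=\mL\mL^\T$. By \eqref{eq:B} and by \eqref{eq:test} with $\mA=\mP_i$, all $\vy$ satisfy
  \begin{equation*}
   \sq{\mL\vy}{\mB^{-1}}\le\max_i\sq{\mL\vy}{\mP_i^{-1}}\le\vy^\T\vy,
  \end{equation*}
  and \eqref{eq:test} with $\mA=\mB$ gives $\mX\le\mB$, q.e.d.

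  In view of \eqref{eq:forms} and $\mG^\T\vz=\mP_1\va-\mP_2\vb$, Claim~2 is the second expansion,
  \begin{equation}
   \sq{\va}{\mP_1}+\sq{\vb}{\mP_2}=\sq{\va+\vb}{\mN}+\sq{\mP_1\va-\mP_2\vb}{\mS^{-1}}. \label{eq:second}
  \end{equation}
  With $\vx=\mN(\va+\vb)$, the vectors $\mP_1^{-1}\vx$ and $\mP_2^{-1}\vx$ sum to $\va+\vb$. Hence, there is a vector $\vc$ such that
  \begin{equation*}
   \va=\mP_1^{-1}\vx+\vc,\qquad \vb=\mP_2^{-1}\vx-\vc.
  \end{equation*}
  The cross terms $\pm2\vx^\T\vc$ cancel on the left of \eqref{eq:second}, while $\mP_1\va-\mP_2\vb=\mS\vc$ on the right. Both sides are therefore equal to $\sq{\vx}{\mN^{-1}}+\sq{\vc}{\mS}$, q.e.d.

  As noted in \cite{Dual}, the upper bound may also be built from overestimates of $\mP_i$. Indeed, enlarging $\mP_i$ keeps $\mX$ admissible and can only enlarge $\mP$.

 \subsection{Lower Bound}
  \label{ssec:lower}
  Claim~3 requires just a change of sign. Take $\va=\vu$, $\vb=-\vv$ and $\mB=2\mN$. Then \eqref{eq:second} and \eqref{eq:first} read, in turn,
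  \begin{align*}
   \vz^\T\mO\vz&=\sq{\vu}{\mP_1}+\sq{\vv}{\mP_2}-\sq{\vu-\vv}{\mN}\\
   &\le\sq{\vu}{\mP_1}+\sq{\vv}{\mP_2}+2\vu^\T\mX\vv=\vz^\T\mP\vz,
  \end{align*}
  q.e.d.

  That is, $\mP\ge\mO$ and $\mPih\ge\mP$ are the same inequality in different variables. The argument in \cite{Dual} passes through $\mX^{-1}$, whereas singular matrices need no separate care here.

 \subsection{Linear Fusion}
  \label{ssec:fusion}
  Claim~4 rests on the equality $\mK\mG=\nul$, which is merely $w=\mu(1-w)$. This equality is used in \cite{Dual} to compare fused bounds, but it determines the weight too. By \eqref{eq:gap} and \eqref{eq:CI},
  \begin{equation}
   \mK\mPih=\mK\mPi\ci=\mH^\T.
  \end{equation}
  The matrix $\mPih\ge\mD$ is invertible, so $\mH^\T\mPih^{-1}=\mK$, and \eqref{eq:induced} returns $\mW\ci$ and $\mB_w$.

  For any weight, \eqref{eq:gap} gives $\mW\mPih\mW^\T\le\mW\mPi\ci\mW^\T$, with equality exactly if $\mW\mG=\nul$. Since $\mW_1=\mI-\mW_2$, this condition means $\mW_2(\mP_1+\mu\mP_2)=\mP_1$. Only one weight satisfies it, and $\mW\ci=\mB_w\mK$ does, q.e.d.

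 \subsection{Best Single Bound}
  \label{ssec:single}
  The optimality theorem for CI does not imply Claim~5 directly, because $\mPi_F$ has to cover fewer correlations here. Its two-step plan \cite{Chen,Reinhardt} still applies.

  The first step shows that $\mB=\mPi_F$ satisfies \eqref{eq:B}. For $\vx\ne\nul$, put $m=\max_i\sq{\vx}{\mP_i^{-1}}$ and take the rank-one matrix $\mX=\vx\vx^\T/m$, as in \cite{Dual}. It is admissible by \eqref{eq:test}. Since $\mP-\mH\mX\mH^\T=\diag(\mP_1-\mX,\mP_2-\mX)\ge\nul$ and $\mW\mH=\mI$,
  \begin{equation*}
   \mPi_F\ge\mW\mP\mW^\T\ge\vx\vx^\T/m.
  \end{equation*}
  As $\vx$ is arbitrary, $\mPi_F$ is positive definite, and \eqref{eq:test} yields $\sq{\vx}{\mPi_F^{-1}}\le m$.

  The second step replaces the maximum by a fixed average. This is a known fact \cite{Kahan,Yuan}, and a connectedness proof of the usual kind (see \cite{Polik}) is included for completeness. Put
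  \begin{equation*}
   \mQ_\omega=\mB_\omega^{-1}-\mPi_F^{-1},\qquad d(\vx)=\vx^\T(\mP_1^{-1}-\mP_2^{-1})\vx.
  \end{equation*}
  Let $U_+$ and $U_-$ consist of those $\omega\in[0,1]$ for which $\vx^\T\mQ_\omega\vx<0$ at some $\vx$ with $d(\vx)>0$ and $d(\vx)<0$, respectively. Both sets are open in $[0,1]$. By the first step, $1\notin U_+$, $0\notin U_-$, and for every $\omega$,
  \begin{equation}
   d(\vx)=0\quad\Longrightarrow\quad\vx^\T\mQ_\omega\vx\ge0. \label{eq:cone}
  \end{equation}
  Suppose that $\omega$ lies in both sets, with respective vectors $\vx$ and $\vy$. Choose the sign of $\vy$ so that $\vx^\T\mQ_\omega\vy\le0$. The form of $\mQ_\omega$ is then negative on the whole segment from $\vx$ to $\vy$, on which $d$ has a zero. This contradicts \eqref{eq:cone}, so the sets are disjoint. Two disjoint open proper subsets cannot cover $[0,1]$. For $\omega$ outside both, \eqref{eq:cone} gives $\mQ_\omega\ge\nul$, i.e.\ $\mPi_F\ge\mB_\omega$, q.e.d.

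\section{Illustration}
 \label{sec:illustration}
 Section~\ref{ssec:scalars} shows the proof in one dimension. Section~\ref{ssec:ellipses} evaluates the bounds in two dimensions.

 \subsection{Scalars}
  \label{ssec:scalars}
  For variances $p_1$, $p_2$ and $0\le x\le\min\{p_1,p_2\}$, the relations \eqref{eq:first} and \eqref{eq:second} give the chain
  \begin{equation*}
   2xab\le\tfrac{x}{2}(a+b)^2\le\tfrac{p_1p_2}{p_1+p_2}(a+b)^2\le p_1a^2+p_2b^2.
  \end{equation*}
  Its links are $4ab\le(a+b)^2$, the comparison of a minimum with a harmonic mean, and the Cauchy--Schwarz inequality. The ordering $\mP\le\mPih\le\mPi\ci$ is the matrix version of this chain.

 \subsection{Ellipses}
  \label{ssec:ellipses}
  The example of \cite{Dual} is
  \begin{equation*}
   \mP_1=\begin{bmatrix}9&3\\3&4\end{bmatrix},\qquad \mP_2=\begin{bmatrix}4&-3\\-3&9\end{bmatrix},
  \end{equation*}
  for which $\mS=13\mI$ and $\mN=\tfrac{27}{13}\mI$. Let $\mu=1$. With the weight $\mW\ci$, both $\mPih$ and $\mPi\ci$ give the fused bound $\tfrac{54}{13}\mI$.

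  With the weight $\mW=[\half\mI,\half\mI]$, the fused error matrix is $\tfrac{13}{4}\mI+\half\mX$. Claims 3 and 1 place its ellipse between the circles of the matrices $\tfrac{13}{4}\mI$ and $\tfrac{277}{52}\mI\approx5.33\,\mI$, whereas the CI bound is $6.5\,\mI$. Varying $\mu$ does not close the gap, since the first diagonal entry of $\mW\mPi\ci\mW^\T$ is $(13+9/\mu+4\mu)/4\ge6.25$. For this weight and direction, a single common noise bound is thus better than the entire CI family.

\section{Summary}
 \label{sec:summary}
 The bounds of Ajgl and Straka for two full-state estimates with unknown common noise have been proved anew, without additional assumptions. One expansion of squares gives the upper bounds, and another gives the improvement of $\mPih$ over the joint CI bound. A change of sign turns them into the lower bound, and the fusion weight follows from a single product. The impossibility of a better single bound in linear fusion has been proved in every dimension.

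\end{document}
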